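\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate}

\newcommand{\re}{\mathbb{R}}
\newcommand{\qm}{\operatorname{QM}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Dt}{\Delta}
\newcommand{\Lmd}{\Lambda}
\newcommand{\xdt}[1]{x_{\Delta_{#1}}}
\newcommand{\mc}[1]{\mathcal{#1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

\title[Tightness of the sparse matrix Moment-SOS hierarchy]
{An Elementary Proof of Tightness for the Sparse Matrix Moment-SOS Hierarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
This paper revisits the tightness theorems of Nie, Qu, Tang and Zhang for
sparse polynomial optimization with matrix constraints. Their
characterization of tightness reduces the question to one membership in a
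quadratic module for each block of variables. For convex problems, they
obtain these memberships from a theorem of Huang and Nie, which rests on
Scheiderer's local-global principle. We obtain them from one cubic matrix
identity, a compactness argument and the binomial theorem. The proof quotes
no result from real algebraic geometry. It also shows that the nondegeneracy
assumption can be dropped.
\end{abstract}

\maketitle

\section{Introduction}

Fix index sets $\Dt_1,\ldots,\Dt_m$ that cover $\{1,\ldots,n\}$, and write
$\xdt{i}\coloneqq(x_j)_{j\in\Dt_i}$ for the $i$th block of
$x=(x_1,\ldots,x_n)$. Given polynomials $f_i$ and symmetric
$\ell_i$-by-$\ell_i$ matrix polynomials $G_i$ in $\xdt{i}$, the problem of
interest is
\begin{equation}\label{eq:pop}
\left\{\begin{array}{cl}
\displaystyle\min_{x\in\re^n} & f(x)\coloneqq f_1(\xdt{1})+\cdots+f_m(\xdt{m})\\
\mbox{s.t.} & G_i(\xdt{i})\succeq0,\ i=1,\ldots,m.
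\end{array}\right.
\end{equation}
Its feasible set is $K$, and its optimal value $f_{\min}$ is assumed finite.
We call \eqref{eq:pop} {\it convex} if all $f_i$ and $-G_i$ are convex on the
whole space.

\begin{example}\label{ex:intro}
Take $\Dt_1=\{1,2\}$, $\Dt_2=\{2,3\}$, and any convex polynomial $\phi(s,t)$
without terms of degree below three. Put
\[
\begin{array}{ll}
f_1=x_1+\phi(x_1+1,x_2), & G_1=F(x_1,x_2),\\
f_2=x_3+\phi(x_3+1,x_2), & G_2=F(x_3,x_2),
\end{array}
\qquad
F(s,t)=\begin{bmatrix}1+s&t&0\\ t&1-s&0\\ 0&0&t\end{bmatrix}.
\]
Each constraint describes a half disc, and $\phi\ge0$. So $f_{\min}=-2$ is
attained at $u=(-1,0,-1)$.
\end{example}

The sparse SOS relaxation of order $k$ and its dual, the sparse moment
relaxation, are
\begin{align}
f_k^{spa}&\coloneqq\sup\big\{\gamma:\ f-\gamma\in\qm[G]_{spa,2k}\big\},
\label{eq:sos}\\
f_k^{smo}&\coloneqq\inf\big\{\langle f,y\rangle:\ \langle1,y\rangle=1,\
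\langle q,y\rangle\ge0\ \ \forall\,q\in\qm[G]_{spa,2k}\big\}.
\label{eq:mom}
\end{align}
The notation is explained in Section~\ref{sc:pre}. The hierarchy is
{\it tight} if both values equal $f_{\min}$ for some $k$. One always has
$f_k^{spa}\le f_k^{smo}\le f_{\min}$, so tightness follows from
\begin{equation}\label{eq:member}
f-f_{\min}\in\qm[G]_{spa,2k}.
\end{equation}

Nie, Qu, Tang and Zhang \cite{NQTZ} treat tightness in two steps. The first
is a characterization: \eqref{eq:member} holds exactly when each $f_i$, after
a correction $p_i$, lies in the quadratic module of its own block
\cite[Theorem~3.1]{NQTZ}. The second shows that this does happen for convex
problems, under archimedeanness, nondegeneracy, strict complementarity and
second order sufficiency \cite[Theorem~5.1]{NQTZ}. All the difficulty is in
the second step. There they invoke the finite convergence theorem of Huang
and Nie \cite[Theorem~1.1]{HN}, which also covers nonconvex problems. That
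theorem is proved by passing from certificates in formal power series rings
to polynomial ones, through Scheiderer's local-global principle
\cite{Sch03,Sch05}.

More is known for convex problems with scalar constraints. Lasserre
\cite{Las09} proved finite convergence when $\nabla^2f\succ0$ on $K$, by
combining Taylor's formula with a matrix Positivstellensatz as in Helton and
Nie \cite{HeN}; see \cite{DL} for a recent variant. De Klerk and Laurent
\cite{dKL} need a positive definite Hessian only at the minimizer, but they
rely on Scheiderer's work. These results do not give
\cite[Theorem~5.1]{NQTZ}, where the constraints are matrix inequalities and
the Hessian of the Lagrangian may be zero at the minimizer.

\subsection*{Contribution}
We prove both steps from scratch.
\begin{itemize}
\item The main contribution is a short proof of \cite[Theorem~5.1]{NQTZ};
see Theorem~\ref{tm:convex}. It is based on the identity
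\begin{equation}\label{eq:id}
\boxed{\,G=(I-cG)\,G\,(I-cG)+c\,G\,(2I-cG)\,G.\,}
\end{equation}
Paired with the Lagrange multiplier, the first term lies in the quadratic
module. The second acts as a quadratic penalty. By convexity, the penalized
Lagrangian has a unique, nondegenerate minimizer on a whole cube. The matrix
constraint then plays no further role, and a Bernstein expansion finishes the
proof. We use no power series, no local-global principle, and no theorem of
Putinar type.

\item The proof needs fewer assumptions. Nondegeneracy is not used, and
strict complementarity and second order sufficiency enter only through the
weaker condition \eqref{eq:cond}.

\item The characterization is proved in Theorem~\ref{tm:char}. It is a
substitution, as \cite{NQTZ} itself remarks, and we claim no new idea for it.
For completeness we also derive the SOS-convex case
\cite[Theorem~5.2]{NQTZ}. The detection of tightness by flat truncation is
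not discussed.
\end{itemize}

Several ingredients have a history. Multipliers $(1-cg)^{2N}$ with $N$ large
appear in proofs of Putinar's theorem by Schweighofer \cite{Schw} and, for
matrices, by Scherer and Hol \cite{SH}. Kriel and Schweighofer \cite{KS} use
them to create curvature, much as an augmented Lagrangian does. The point
here is that for convex problems $N=1$ suffices, even off the feasible set.
The two lemmas in Section~\ref{ssc:cube} are known, and they are credited
there.

Section~\ref{sc:pre} fixes notation and proves these lemmas.
Section~\ref{sc:char} contains the characterization, and
Section~\ref{sc:convex} treats convex problems.

\section{Preliminaries}\label{sc:pre}

\subsection*{Notation}
For real matrices of equal size, $\langle X,Y\rangle\coloneqq
\operatorname{trace}(X^TY)$ and $\|X\|^2\coloneqq\langle X,X\rangle$. If
$X\succeq0$, then $\langle WW^T,X\rangle=\|X^{1/2}W\|^2\ge0$. Hence
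\begin{equation}\label{eq:compl}
X\succeq0,\quad \langle WW^T,X\rangle=0\quad\Longrightarrow\quad XW=0.
\end{equation}
The derivative of a matrix polynomial $G$ at $u$ in the direction $v$ is
$\nabla G(u)[v]$. For $u\in\re^n$, we abbreviate $f_i(u_{\Dt_i})$ and
$G_i(u_{\Dt_i})$ to $f_i(u)$ and $G_i(u)$.

\subsection{Quadratic modules and moments}
Let $\Sigma[x]$ be the cone of sums of squares (SOS) in $\re[x]$. The
quadratic module of the $i$th block is
\[
\qm_{\Dt_i}[G_i]\coloneqq\Big\{\sigma+\sum_{j=1}^sP_j^TG_iP_j:\
\sigma\in\Sigma[\xdt{i}],\ s\ge0,\ P_j\in\re[\xdt{i}]^{\ell_i}\Big\}.
\]
It is closed under addition and under multiplication by $\Sigma[\xdt{i}]$,
and its elements are nonnegative wherever $G_i\succeq0$. It is
{\it archimedean} if it contains $\rho^2-\|\xdt{i}\|^2$ for some $\rho>0$.
Imposing $\deg\sigma\le2k$ and $2\deg P_j+\deg G_i\le2k$ gives the truncation
$\qm_{\Dt_i}[G_i]_{2k}$, and
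\[
\qm[G]_{spa,2k}\coloneqq\qm_{\Dt_1}[G_1]_{2k}+\cdots+\qm_{\Dt_m}[G_m]_{2k}.
\]
Write $\re[\xdt{i}]_{2k}$ for the polynomials in $\xdt{i}$ of degree at most
$2k$. In \eqref{eq:mom}, $\langle\cdot,y\rangle$ ranges over linear
functionals on $\sum_i\re[\xdt{i}]_{2k}$. The inequalities there say that the
moment and localizing matrices of each block are positive semidefinite.

Let $k_0$ be the least positive integer such that all $f_i$ and $G_i$ have
degree at most $2k_0$. (The formula for $k_0$ in \cite{NQTZ} involves
$\deg f$. The bound on each $\deg f_i$ is implicit there, because the moment
relaxation evaluates each $f_i$.)

\subsection{Concave matrix polynomials}
A symmetric matrix polynomial $G$ is {\it concave} if $\xi^TG\xi$ is concave
for every constant vector $\xi$. The tangent inequality for these functions
gives
\begin{equation}\label{eq:tangent}
G(u)+\nabla G(u)[x-u]-G(x)\succeq0\quad\mbox{for all }x,u.
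\end{equation}
A polynomial is {\it SOS-convex} if its Hessian equals $Q^TQ$ for a matrix
polynomial $Q$. The matrix $G$ is {\it SOS-concave} if every $-\xi^TG\xi$ is
SOS-convex.

\subsection{Positivity on a cube}\label{ssc:cube}
Fix $\rho>0$, and set
\[
C\coloneqq[-\rho,\rho]^n,\qquad
T\coloneqq\Sigma[x]+(\rho^2-\|x\|^2)\,\Sigma[x].
\]
The cone $T$ is closed under products. It contains each $\rho\pm x_j$, since
\[
2\rho(\rho\pm x_j)=(\rho\pm x_j)^2+\sum_{l\ne j}x_l^2+(\rho^2-\|x\|^2).
\]
The first lemma is the classical argument of Bernstein and P\'olya
\cite{Pol}. Matrix versions of it can be found in \cite{LD,SH}.

\begin{lemma}\label{lm:bern}
A symmetric matrix polynomial $A$ that is positive definite on $C$ is a
finite sum $\sum_\alpha b_\alpha M_\alpha$, with $b_\alpha\in T$ and constant
matrices $M_\alpha\succ0$.
\end{lemma}

\begin{proof}
Use the coordinates $t_j=(\rho+x_j)/(2\rho)$. Then $C$ becomes $[0,1]^n$, and
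$t_j,1-t_j\in T$. For integers $0\le e\le N$, the binomial theorem gives
\[
t_j^e=\sum_{a=e}^N\binom{N-e}{a-e}t_j^a(1-t_j)^{N-a}
=\sum_{a=0}^N\Big(\prod_{s=0}^{e-1}\frac{a-s}{N-s}\Big)
\binom Na t_j^a(1-t_j)^{N-a}.
\]
For $N>\deg A$, form $A_N$ by replacing each power $t_j^e$ in the monomials
of $A$ with $\prod_{s=0}^{e-1}\frac{Nt_j-s}{N-s}$. By the formula above,
\[
A(t)=\sum_{\alpha\in\{0,\ldots,N\}^n}A_N(\alpha/N)
\prod_{j=1}^n\binom N{\alpha_j}t_j^{\alpha_j}(1-t_j)^{N-\alpha_j}.
\]
As $N\to\infty$, $A_N\to A$ uniformly on $[0,1]^n$. So all
$A_N(\alpha/N)\succ0$ for large $N$.
\end{proof}

The second lemma allows one zero. Its statement is a special case of results
of Scheiderer \cite{Sch03} and Marshall \cite{Mar}. We deduce it from
Lemma~\ref{lm:bern} by the compactness argument behind Finsler's lemma
\cite{Fin}. The passage from quadratic growth to a positive definite matrix
representation also appears, in quantitative form, in the recent preprint
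\cite{Quant}.

\begin{lemma}\label{lm:zero}
Let $u\in C$ and $r\in\re[x]$. If $r(u)=0$, $\nabla r(u)=0$,
$\nabla^2r(u)\succ0$, and $r>0$ on $C\setminus\{u\}$, then $r\in T$.
\end{lemma}

\begin{proof}
Put $z=x-u$. As a polynomial in $z$, $r$ has no constant or linear term. So
$r=z^TA(x)z$ for a symmetric matrix polynomial $A$ with
$A(u)=\frac12\nabla^2r(u)$. For every $\lambda\ge0$ we also have
\[
r=z^TA^{(\lambda)}z,\qquad
A^{(\lambda)}\coloneqq A+\lambda\big(\|z\|^2I-zz^T\big).
\]
Since $\|z\|^2I-zz^T\succeq0$, the compact sets
\[
Z_\lambda\coloneqq\{(x,v):\ x\in C,\ \|v\|=1,\ v^TA^{(\lambda)}(x)v\le0\}
\]
shrink as $\lambda$ grows. A point in all of them would satisfy
$v^TA(x)v\le0$ and $\|z\|^2=(z^Tv)^2$, so $z=tv$ for some $t\in\re$. But then
$v^TA(x)v$ equals $r(x)/t^2>0$ if $t\ne0$, and
$\frac12v^T\nabla^2r(u)v>0$ if $t=0$. Hence some $Z_\lambda$ is empty, which
means $A^{(\lambda)}\succ0$ on $C$. Lemma~\ref{lm:bern} now gives
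$r=\sum_\alpha b_\alpha\,z^TM_\alpha z\in T$.
\end{proof}

\section{The characterization of tightness}\label{sc:char}

Items (i) and (ii) below are \cite[Theorem~3.1]{NQTZ}, and item (iii) is
\cite[Theorem~3.4]{NQTZ}. The substitution in the proof is that of
\cite[Lemma~2.1]{NQTZscalar}.

\begin{theorem}\label{tm:char}
Let $k\ge k_0$.
\begin{enumerate}[(i)]
\item The membership \eqref{eq:member} holds if and only if some
$p_i\in\re[\xdt{i}]_{2k}$ satisfy
\begin{equation}\label{eq:split}
\boxed{\begin{gathered}
p_1+\cdots+p_m+f_{\min}=0,\\
f_i+p_i\in\qm_{\Dt_i}[G_i]_{2k},\ i=1,\ldots,m.
\end{gathered}}
\end{equation}
\item Given \eqref{eq:split}, the value $f_{\min}$ is attained if and only if
the polynomials $f_i+p_i$ have a common zero in $K$.
\item We have $f_k^{spa}=f_{\min}$ if and only if, for each $\epsilon>0$,
\eqref{eq:split} is solvable with $f_i+\epsilon$ in place of $f_i$.
\end{enumerate}
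\end{theorem}

\begin{proof}
In the unknowns $h_i=f_i+p_i$, condition \eqref{eq:split} reads
$f-f_{\min}=\sum_ih_i$ with $h_i\in\qm_{\Dt_i}[G_i]_{2k}$. This is
\eqref{eq:member}, so (i) holds. On $K$ all $h_i$ are nonnegative, so their
sum vanishes exactly where all of them do. This gives (ii). Finally,
$f_k^{spa}=f_{\min}$ means that $f+m\epsilon-f_{\min}\in\qm[G]_{spa,2k}$ for
all $\epsilon>0$, and the substitution $h_i=f_i+\epsilon+p_i$ gives (iii).
\end{proof}

\section{Tightness for convex problems}\label{sc:convex}

Let \eqref{eq:pop} be convex, with a minimizer $u$. The {\it first order
optimality condition} asks for matrices $\Lmd_i$ such that, with
$\mc L_i\coloneqq f_i-\langle\Lmd_i,G_i\rangle$,
\begin{equation}\label{eq:fooc}
\nabla(\mc L_1+\cdots+\mc L_m)(u)=0,\qquad
\Lmd_i\succeq0,\quad\langle\Lmd_i,G_i(u)\rangle=0\quad(i=1,\ldots,m).
\end{equation}
Let the columns of $E_i$ be a basis of $\ker G_i(u)$. Below, $v$ is a vector
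indexed by $\Dt_i$, and derivatives of $\mc L_i$ and $G_i$ are taken in
$\xdt{i}$. Three further conditions are imposed on each block in \cite{NQTZ}.
\begin{itemize}
\item {\it Nondegeneracy} (NDC): the map $v\mapsto E_i^T\nabla G_i(u)[v]E_i$
is onto the symmetric matrices.
\item {\it Strict complementarity} (SCC): $\rank G_i(u)+\rank\Lmd_i=\ell_i$.
\item {\it Second order sufficiency} (SOSC): whenever $v\ne0$ and
$E_i^T\nabla G_i(u)[v]E_i=0$,
\[
v^T\nabla^2\mc L_i(u)v+
2\big\langle\Lmd_i,\ \nabla G_i(u)[v]\,G_i(u)^\dagger\,\nabla G_i(u)[v]\big\rangle>0.
\]
Here $\dagger$ is the Moore--Penrose inverse.
\end{itemize}
We need only the following condition:
\begin{equation}\label{eq:cond}
v^T\nabla^2\mc L_i(u)v=0\ \mbox{ and }\ \nabla G_i(u)[v]\,\Lmd_i=0
\quad\Longrightarrow\quad v=0.
\end{equation}
The next theorem contains \cite[Theorem~5.1]{NQTZ}.

\begin{theorem}\label{tm:convex}
Let \eqref{eq:pop} be convex, and let the minimizer $u$ satisfy
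\eqref{eq:fooc}.
\begin{enumerate}[(i)]
\item There are affine polynomials $p_i\in\re[\xdt{i}]$ with
\[
\boxed{\begin{gathered}
p_1+\cdots+p_m+f_{\min}=0,\\
f_i+p_i\ge0\ \mbox{ wherever }\ G_i\succeq0,\ i=1,\ldots,m.
\end{gathered}}
\]
\item If, for each $i$, $\qm_{\Dt_i}[G_i]$ is archimedean and \eqref{eq:cond}
holds, then $f-f_{\min}\in\qm[G]_{spa,2k}$ and
$f_k^{spa}=f_k^{smo}=f_{\min}$ for all large $k$.
\item SCC and SOSC together imply \eqref{eq:cond}.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) As in \cite{NQTZ}, let $-p_i$ be the first order Taylor polynomial of
$\mc L_i$ at $u$. By \eqref{eq:fooc}, $\sum_ip_i=-f(u)=-f_{\min}$. Since
$\mc L_i$ is convex, $B_i\coloneqq\mc L_i+p_i$ is convex and nonnegative, with
$B_i(u)=0$ and $\nabla B_i(u)=0$. The claim follows from
\begin{equation}\label{eq:breg}
f_i+p_i=B_i+\langle\Lmd_i,G_i\rangle.
\end{equation}

(ii) Since $f-f_{\min}=\sum_i(f_i+p_i)$, it is enough to show
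$f_i+p_i\in\qm_{\Dt_i}[G_i]$. Fix $i$. Write $x,u$ for $\xdt{i},u_{\Dt_i}$,
and drop the index from $G_i,\Lmd_i,\mc L_i,B_i$. Choose $\rho>0$ with
$\rho^2-\|x\|^2\in\qm_{\Dt_i}[G]$, and take $C$ and $T$ as in
Section~\ref{ssc:cube}. Then $u\in C$ and $T\subseteq\qm_{\Dt_i}[G]$. Choose
$c>0$ with $cG\preceq I$ on $C$. Factor $\Lmd=WW^T$, so that $G(u)W=0$ by
\eqref{eq:compl}.

Substituting \eqref{eq:id} into \eqref{eq:breg} gives
\begin{equation}\label{eq:cert}
f_i+p_i=\operatorname{trace}(P^TGP)+r,
\end{equation}
where
\[
P\coloneqq(I-cG)W,\qquad r\coloneqq B+c\,\big\langle GW,(2I-cG)GW\big\rangle.
\]
The trace term belongs to $\qm_{\Dt_i}[G]$ by definition. It remains to check
that $r$ satisfies the hypotheses of Lemma~\ref{lm:zero}.

\smallskip\noindent{\it At $u$.}
Because $G(u)W=0$, we have $r(u)=0$ and $\nabla r(u)=0$. As
$2I-cG(u)\succeq I$, we also have
\[
v^T\nabla^2r(u)v\ \ge\ v^T\nabla^2\mc L(u)v+2c\,\|\nabla G(u)[v]W\|^2.
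\]
Both terms on the right are nonnegative. By \eqref{eq:cond}, they vanish
together only for $v=0$. So $\nabla^2r(u)\succ0$.

\smallskip\noindent{\it Away from $u$.}
On $C$ we have $r\ge B+c\|GW\|^2\ge0$. Suppose $r(x)=0$ at a point
$x=u+v\in C$. Then $B(x)=0$ and $G(x)W=0$. The nonnegative convex function $B$
vanishes on the segment from $u$ to $x$, so $v^T\nabla^2\mc L(u)v=0$. Next,
$D\coloneqq G(u)+\nabla G(u)[v]-G(x)\succeq0$ by \eqref{eq:tangent}, and
\[
0=B(x)=\big[f_i(x)-f_i(u)-\nabla f_i(u)^Tv\big]+\langle\Lmd,D\rangle.
\]
Both summands are nonnegative, so $DW=0$ by \eqref{eq:compl}. Since
$G(u)W=G(x)W=0$, this says $\nabla G(u)[v]W=0$. Now \eqref{eq:cond} forces
$v=0$.

\smallskip
Thus $r\in T$ by Lemma~\ref{lm:zero}, and (ii) follows from \eqref{eq:cert}.

(iii) By \eqref{eq:compl}, the range of $\Lmd_i$ lies in $\ker G_i(u)$, and
SCC makes the two spaces equal. Suppose $v\ne0$ and
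$\nabla G_i(u)[v]\Lmd_i=0$. Then $\nabla G_i(u)[v]E_i=0$, so SOSC applies to
$v$. Its second term is zero, which leaves $v^T\nabla^2\mc L_i(u)v>0$.
\end{proof}

The assumptions of Theorem~\ref{tm:convex}(ii) are strictly weaker than those
of \cite[Theorem~5.1(ii)]{NQTZ}, as the opening example shows.

\begin{example}
In Example~\ref{ex:intro}, both quadratic modules are archimedean, because
\[
a^TFa+b^TFb=2(1-s^2-t^2)\quad\mbox{for}\quad
a=(1-s,-t,0)^T,\ b=(-t,1+s,0)^T.
\]
We have $G_i(u)=\operatorname{diag}(0,2,0)$, and \eqref{eq:fooc} holds with
$\Lmd_i=\operatorname{diag}(1,0,0)$. The SCC fails, since the ranks add up to
$2$. The NDC fails, since $\re^2$ cannot map linearly onto the symmetric
$2$-by-$2$ matrices. Moreover, $\nabla^2\mc L_i(u)=0$. However, the first
column of $\nabla F[v]$ is $(v_1,v_2,0)^T$. So \eqref{eq:cond} holds, and
Theorem~\ref{tm:convex} applies.
\end{example}

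For SOS-convex problems, \eqref{eq:breg} is already a certificate. This gives
the SOS part of \cite[Theorem~5.2]{NQTZ} without strong duality between
\eqref{eq:sos} and \eqref{eq:mom}. That part is stated in \cite{NQTZ} under
Slater's condition, namely that all $G_i$ are positive definite at some common
point. For a convex problem, Slater's condition implies \eqref{eq:fooc} at
every minimizer, by the standard Lagrange multiplier theorem (see \cite{Sha}).
The moment part is Lasserre's Jensen inequality \cite{Las09}, used as in
\cite{NQTZ}, and the integral formula below is from \cite{HeN}.

\begin{theorem}\label{tm:sosconvex}
Let all $f_i$ be SOS-convex, let all $G_i$ be SOS-concave, and let $k\ge k_0$.
\begin{enumerate}[(i)]
\item If a minimizer $u$ satisfies \eqref{eq:fooc}, then \eqref{eq:member}
holds and $f_k^{spa}=f_{\min}$.
\item In any case $f_k^{smo}=f_{\min}$. If $y$ is optimal for \eqref{eq:mom},
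then the point $(\langle x_1,y\rangle,\ldots,\langle x_n,y\rangle)$ is optimal
for \eqref{eq:pop}.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $q\in\re[\xdt{i}]_{2k}$ have Hessian $Q^TQ$. For any point $w$, Taylor's
formula in the variables of the block reads
\begin{equation}\label{eq:taylor}
q-q(w)-\nabla q(w)^T(x-w)=\int_0^1(1-t)\,\|Q(w+t(x-w))(x-w)\|^2\,dt.
\end{equation}
This polynomial has degree at most $2k$. It is SOS, because an integral of
positive semidefinite Gram matrices is positive semidefinite.

(i) Each $\mc L_i$ is a sum of SOS-convex polynomials. Taking $q=\mc L_i$ and
$w=u$ shows that $B_i$ is SOS. So \eqref{eq:breg} gives \eqref{eq:split}.

(ii) Let $y$ be feasible for \eqref{eq:mom}, and put
$w_j=\langle x_j,y\rangle$. Applying $y$ to \eqref{eq:taylor} gives
$q(w)\le\langle q,y\rangle$. For $q=-\xi^TG_i\xi$ the right side is
nonpositive, so $w\in K$. For $q=f_i$, summing over $i$ gives
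$f_{\min}\le f(w)\le\langle f,y\rangle$. Since $f_k^{smo}\le f_{\min}$, both
claims follow.
\end{proof}

\section{Conclusions}

We have given a self-contained proof of the characterization of tightness in
\cite{NQTZ} and of its application to convex problems. In the convex case,
the decomposition \eqref{eq:cert} and two elementary lemmas on a cube take the
place of the theorem of Huang and Nie and the local-global principle behind
it. Nondegeneracy turns out to be unnecessary. Convexity is what keeps the
remainder $r$ positive outside the feasible set, so the argument as given does
not reprove the nonconvex theorem of \cite{HN}.

\begin{thebibliography}{99}

\bibitem{dKL}
E.~de Klerk and M.~Laurent,
On the Lasserre hierarchy of semidefinite programming relaxations of convex
polynomial optimization problems,
{\it SIAM J. Optim.} 21 (2011), 824--832.

\bibitem{DL}
S.~\DJ ura\v{s}inovi\'c and J.~B. Lasserre,
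Finite convergence of the Moment-SOS hierarchy under hidden convexity,
arXiv:2603.00284, 2026.

\bibitem{Fin}
P.~Finsler,
\"Uber das Vorkommen definiter und semidefiniter Formen in Scharen
quadratischer Formen,
{\it Comment. Math. Helv.} 9 (1936/37), 188--192.

\bibitem{HeN}
J.~W. Helton and J.~Nie,
Semidefinite representation of convex sets,
{\it Math. Program.} 122 (2010), 21--64.

\bibitem{HN}
L.~Huang and J.~Nie,
Finite convergence of the Moment-SOS hierarchy for polynomial matrix
optimization,
arXiv:2403.17241, 2024.

\bibitem{KS}
T.-L. Kriel and M.~Schweighofer,
On the exactness of Lasserre relaxations and pure states over real closed
fields,
arXiv:1710.07521, 2017.

\bibitem{Las09}
J.~B. Lasserre,
Convexity in semialgebraic geometry and polynomial optimization,
{\it SIAM J. Optim.} 19 (2009), 1995--2014.

\bibitem{LD}
C.-T. L\^e and T.-H.-B. Du,
Handelman's Positivstellensatz for polynomial matrices positive definite on
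polyhedra,
arXiv:1603.07611, 2016.

\bibitem{Mar}
M.~Marshall,
Representations of non-negative polynomials having finitely many zeros,
{\it Ann. Fac. Sci. Toulouse Math.} 15 (2006), 599--609.

\bibitem{NQTZscalar}
J.~Nie, Z.~Qu, X.~Tang and L.~Zhang,
A characterization for tightness of the sparse Moment-SOS hierarchy,
arXiv:2406.06882, 2024.

\bibitem{NQTZ}
J.~Nie, Z.~Qu, X.~Tang and L.~Zhang,
Sparse polynomial optimization with matrix constraints,
arXiv:2411.18820, 2024.

\bibitem{Pol}
G.~P\'olya,
\"Uber positive Darstellung von Polynomen,
{\it Vierteljschr. Naturforsch. Ges. Z\"urich} 73 (1928), 141--145.

\bibitem{Quant}
{\it Quantitative bounds on the exact relaxation order of the Sum-of-Squares
hierarchy},
preprint, arXiv:2612.20930, 2026.

\bibitem{Sch03}
C.~Scheiderer,
Sums of squares on real algebraic curves,
{\it Math. Z.} 245 (2003), 725--760.

\bibitem{Sch05}
C.~Scheiderer,
Distinguished representations of non-negative polynomials,
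{\it J. Algebra} 289 (2005), 558--573.

\bibitem{SH}
C.~W. Scherer and C.~W.~J. Hol,
Matrix sum-of-squares relaxations for robust semi-definite programs,
{\it Math. Program.} 107 (2006), 189--211.

\bibitem{Schw}
M.~Schweighofer,
Optimization of polynomials on compact semialgebraic sets,
{\it SIAM J. Optim.} 15 (2005), 805--825.

\bibitem{Sha}
A.~Shapiro,
First and second order analysis of nonlinear semidefinite programs,
{\it Math. Program.} 77 (1997), 301--320.

\end{thebibliography}

\end{document}
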